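# Limits of universality for the early-time spectral form factor of interacting chaotic subsystems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interactions between chaotic subsystems are expected to lower the spectral form factor $K(t)$ until it meets the random matrix ramp $K(t)=t$. We determine how much of this picture holds for arbitrary interactions between independent Haar-random subsystems, at fixed times and large subsystem dimension. For two subsystems, the convex combination found by Fritzsch and Kieler is the smallest form factor among all interactions with the same normalized trace. For three subsystems, an explicit interaction goes below the ramp. If the number of subsystems may be chosen freely, the only constraints on a finite window $t\le T$ are $K(1)=1$, $K(2)\ge2$ and $K(t)>0$. Every such sequence is realized by a chain whose gates act on at most $T+2$ sites and combine diagonal phases with cyclic shifts of sites. At fixed, sufficiently large subsystem dimension, such chains can make $K(t)$ exponentially small in their length for all $3\le t\le T$. No interaction gives a faster than exponential decay.

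---

The level statistics of chaotic quantum systems are expected to follow random matrix theory [1]. For Floquet systems a standard test is the spectral form factor (SFF), which for the circular unitary ensemble (CUE) is the ramp $K(t)=t$ up to the Heisenberg time. Systems assembled from chaotic subsystems typically approach this ramp from above. In the random phase circuit of Chan, De Luca and Chalker, the excess at large local dimension is a sum over domain walls of a ferromagnetic Potts model [2]. Garratt and Chalker found the same picture at small local dimension [3]. In chaotic dual-unitary circuits the excess vanishes in the thermodynamic limit [4].

The simplest instance is the random matrix transition ensemble [5], in which Haar-random subsystems of dimension $N$ are coupled by a diagonal matrix of i.i.d. phases. For $L$ subsystems, fixed $t$ and $N\to\infty$, Fritzsch and Kieler obtained [6]

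$$
K(t)=|\chi|^{2t}\,t^L+\left(1-|\chi|^{2t}\right)t, \tag{1}
$$

where $\chi$ is the mean phase factor. They asked whether a comparably simple picture survives correlations in the interaction, such as those imposed by locality. Later work includes a field theory for tensor product ensembles [7] and a periodic orbit theory that allows a general spatial structure [8]. Before the subsystem Heisenberg time, the latter again gives a sum of positive weights, $t$ of which equal one. Hence $K(t)\ge t$ there as well. A deficit below the random matrix value is known at late times, where a sum rule requires it [9]. We are not aware of one at fixed time for large Haar-random subsystems.

We keep the subsystems Haar random, let the interaction be arbitrary, and work at fixed times and large $N$. For $L=2$ we show that Eq. (1) cannot be improved: it is a lower bound for every interaction. For $L=3$ we show that even the ramp fails to be a lower bound. We then amplify this failure in chains with finite-range gates and find all form factors that can occur on a finite time window. The lower bounds hold for all interactions. The examples use cyclic shifts of sites in addition to diagonal phases, so they lie outside the purely diagonal class of Ref. [6].

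***Ensemble and spectral form factor.***—Let $\mathcal H=(\mathbb C^N)^{\otimes L}$ and $D=N^L$. We consider

$$
\mathcal U=\mathcal U_{\rm c}\,\mathcal U_0,\qquad \mathcal U_0=U_1\otimes\cdots\otimes U_L, \tag{2}
$$

with independent $U_i$ from CUE$(N)$. An *interaction* $\mathcal U_{\rm c}$ is any unitary on $\mathcal H$, either deterministic or random and independent of the $U_i$. For $t\ge1$ put

$$
K(t)=\big\langle|\operatorname{tr}\mathcal U^t|^2\big\rangle,\qquad \chi=\langle\operatorname{tr}\mathcal U_{\rm c}\rangle/D .
$$

Brackets denote the ensemble average. For i.i.d. phases this $\chi$ is the one in Eq. (1).

We use the Weingarten formula [10]. For $U$ from CUE$(N)$ with $N\ge t$, and index strings of length $t$,

$$
\Big\langle\prod_{s}U_{i_sj_s}\overline{U_{i'_sj'_s}}\Big\rangle=\sum_{\sigma,\pi\in S_t}\delta_{i',\,i\circ\sigma}\,\delta_{j',\,j\circ\pi}\operatorname{Wg}(\sigma\pi^{-1}),
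\qquad N^t\operatorname{Wg}(\sigma)=\delta_{\sigma,\rm id}+O(1/N). \tag{3}
$$

For $\sigma=(\sigma_1,\dots,\sigma_L)\in S_t^L$, let $R_\sigma$ act on $\mathcal H^{\otimes t}$ by moving copy $s$ of subsystem $i$ to copy $\sigma_i(s)$. Let $\eta(s)=s+1 \bmod t$, and let $R_\eta$ apply $\eta$ to every subsystem. With $W=\mathcal U_{\rm c}^{\otimes t}$ we have $\operatorname{tr}\mathcal U^t=\operatorname{tr}(R_\eta W\mathcal U_0^{\otimes t})$.

Apply Eq. (3) to each subsystem at fixed $\mathcal U_{\rm c}$. The pair $(\sigma,\pi)$ multiplies the trace of the unitary $R_\eta WR_\sigma W^\dagger R_\eta^\dagger R_\pi^\dagger$, which has modulus at most $D^t$. Only $\sigma=\pi$ contributes at leading order, and so

$$
K(t)=\sum_{\sigma\in S_t^L}Z(\sigma)+O(1/N),\qquad
Z(\sigma)=D^{-t}\operatorname{tr}\big(WR_\sigma W^\dagger R_{\sigma'}^\dagger\big),\qquad \sigma_i'=\eta^{-1}\sigma_i\eta. \tag{4}
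$$

The error constant depends only on $t$ and $L$.

***Lower bounds.***—Our first main result consists of constraints that every interaction obeys.

**Theorem 1.** *For every interaction the following hold, with error constants that depend only on $t$ and $L$.*

*(a) $K(1)=1$, and $K(t)\ge (t!)^{-L}$ for all $N$, $L$ and $t$.*

*(b) For $L=2$,*

$$
K(t)\ge|\chi|^{2t}\,t^2+\left(1-|\chi|^{2t}\right)t-O(1/N). \tag{5}
$$

*(c) For every $L$, $K(2)\ge2-O(1/N)$.*

By Eq. (1), i.i.d. phases attain the bound (5) as $N\to\infty$, for every $t$ and every value of $|\chi|$.

*Proof of (a).* For $t=1$ the Haar average gives $\operatorname{tr}(\mathcal U_{\rm c}\mathcal U_{\rm c}^\dagger)/D=1$.

The bound for general $t$ is of Welch type [11]. For later use we allow $W=V_1\otimes\cdots\otimes V_t$, where the unitaries $V_s$ are independent of $\mathcal U_0$ and are i.i.d. conditionally on some random variable. This includes $V_s=\mathcal U_{\rm c}$.

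Let $P$ project onto the vectors that are symmetric in the $t$ copies of each subsystem. Its range carries an irreducible representation of ${\rm U}(N)^L$ that occurs only once in $\mathcal H^{\otimes t}$. Moreover $PR_\eta=P$. Schur orthogonality gives

$$
\big\langle|\operatorname{tr}(V_t\,\mathcal U_0\cdots V_1\,\mathcal U_0)|^2\big\rangle\ge\big\langle\operatorname{tr}(PWPW^\dagger)\big\rangle/\operatorname{tr}P .
$$

Now $P/\operatorname{tr}P$ is the mean of $(\phi\phi^\dagger)^{\otimes t}$, where $\phi$ is a tensor product of $L$ independent uniform unit vectors. With an independent copy $\phi'$, the right side equals $\operatorname{tr}P\,\langle\prod_s|\phi^\dagger V_s\phi'|^2\rangle$. By conditional independence, this average is the $t$-th moment of a nonnegative variable with mean $1/D$. Jensen's inequality and $\operatorname{tr}P=\binom{N+t-1}{t}^L\ge D^t/(t!)^L$ yield

$$
\big\langle|\operatorname{tr}(V_t\,\mathcal U_0\cdots V_1\,\mathcal U_0)|^2\big\rangle\ge(t!)^{-L}. \tag{6}
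$$

*Proof of (b).* By Jensen's inequality we may take $\mathcal U_{\rm c}$ deterministic. We show that every $Z(\sigma)$ is either small or nonnegative. Let $n_\sigma(s,s')$ be the number of subsystems $i$ with $\sigma_i(s)=s'$.

Regard $D^{-t/2}R_\sigma$ as a unit vector shared by $2t$ parties, one for each row copy and one for each column copy of $\mathcal H$. It is a product of maximally entangled pairs, $n_\sigma(s,s')$ of which join column $s$ to row $s'$. Across the cut that separates these two parties from the rest, its Schmidt spectrum is flat with rank $N^{4-2n_\sigma(s,s')}$.

Conjugation by $W$ acts on each party separately, so it preserves this spectrum. Two unit vectors with flat Schmidt spectra of ranks $r\le r'$ have overlap at most $\sqrt{r/r'}$. Hence $|Z(\sigma)|\le1/N$ unless $n_\sigma=n_{\sigma'}$.

Suppose $n_\sigma=n_{\sigma'}$. Since $W$ commutes with $R_{(\sigma_1,\sigma_1)}$, we may multiply all four permutations on the left by $\sigma_1^{-1}$. This replaces $\sigma$ by $({\rm id},\gamma)$ and $\sigma'$ by $(\alpha,\beta)$, where $\{\alpha(s),\beta(s)\}=\{s,\gamma(s)\}$ for every $s$.

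If $\alpha(s)=\gamma(s)\ne s$, injectivity of $\alpha$ forces $\alpha(\gamma(s))=\gamma^2(s)$. On each cycle of $\gamma$, therefore, $(\alpha,\beta)$ equals either $({\rm id},\gamma)$ or $(\gamma,{\rm id})$. In components,

$$
Z(\sigma)=D^{-t}\sum_{a,b,c,d}\prod_s(\mathcal U_{\rm c})_{a_sb_s,\,c_sd_s}\,
\overline{(\mathcal U_{\rm c})_{a_{\alpha(s)}b_{\beta(s)},\,c_sd_{\gamma(s)}}},
$$

which factorizes over these cycles. Introduce the two rearrangements familiar from operator entanglement [12],

$$
M_{bd,ac}=\tilde M_{ad,bc}=D^{-1/2}(\mathcal U_{\rm c})_{ab,cd}.
$$

A cycle of length $k$ contributes $\operatorname{tr}[(MM^\dagger)^k]$ in the first case and $\operatorname{tr}[(\tilde M\tilde M^\dagger)^k]$ in the second. Thus $Z(\sigma)\ge0$.

We now keep only the $t^2$ terms $\sigma=(\eta^r,\eta^{r'})$, for which $\sigma'=\sigma$. The $t$ terms with $r=r'$ equal one. Each of the others is at least $\|M\|^{2t}$. For $e=N^{-1/2}\sum_a|aa\rangle$ we have $\|M\|\ge|e^\dagger Me|=|\chi|$, which proves Eq. (5).

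*Proof of (c).* For $t=2$ we always have $\sigma'=\sigma$. Group the subsystems into two parties according to whether $\sigma_i={\rm id}$. The component formula above does not require equal dimensions and gives $Z(\sigma)=\operatorname{tr}[(MM^\dagger)^2]\ge0$. The two terms in which all $\sigma_i$ agree equal one. ∎

***Exchange of world lines.***—To go below the ramp we need pairings of paths with negative weight. We obtain them by letting several paths pass through the same subsystems, so that whole paths can be exchanged. Additional pairings also arise from translation invariance [13]. Here the $U_i$ remain independent.

Consider a ring of $m$ subsystems labeled by $\mathbb Z_m$. Let $\mathcal S$ move the content of site $i$ to site $i+1$. Write $[N]=\{1,\dots,N\}$, and identify a function $f:[N]^m\to{\rm U}(1)$ with a diagonal unitary.

On the space-time torus $\mathbb Z_t\times\mathbb Z_m$ put $\Sigma(s,i)=(s+1,i+1)$. We call the orbits of $\Sigma$ *world lines*. Let $\mathcal A$ be the group of permutations of the torus that preserve the site label and commute with $\Sigma$. An element is determined by its values at time zero, so $|\mathcal A|\le t^m$. For a map $x$ from the torus to $[N]$, write $x_s=x(s,\cdot)$.

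**Lemma 1.** *At fixed $t$ and $m$, uniformly in $f_1,\dots,f_t$,*

$$
\big\langle|\operatorname{tr}(f_t\mathcal S\mathcal U_0\cdots f_1\mathcal S\mathcal U_0)|^2\big\rangle_{\mathcal U_0}
=\sum_{\pi\in\mathcal A}\mathbb E_x\prod_sf_s(x_s)\overline{f_s(y_s)}+O(1/N),\qquad y=x\circ\pi, \tag{7}
$$

*where $x$ is uniformly distributed over the injective maps.*

*Proof.* The trace equals

$$
\sum_x\prod_sf_s(x_s)\prod_{s,i}(U_i)_{x(s+1,i+1),\,x(s,i)} .
$$

Let $y$ be the summation variable of the conjugate trace. Equation (3) produces two site-preserving permutations $\sigma,\pi$, with $y=x\circ\pi$ and $y\circ\Sigma=x\circ\Sigma\circ\sigma$. Their weight is $N^{-tm}[\delta_{\sigma,\pi}+O(1/N)]$.

There are $N^{tm}$ maps $x$, and each triple $(x,\sigma,\pi)$ admits at most one $y$. The terms with $\sigma\ne\pi$ or with noninjective $x$ therefore have total absolute weight $O(1/N)$. For the remaining terms the constraint is $\pi\Sigma=\Sigma\pi$. ∎

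For $t=m$ there are $m$ world lines $\{(s,a+s):s\in\mathbb Z_m\}$, labeled by $a\in\mathbb Z_m$. Each visits every site once. Thus $\mathcal A$ is the full permutation group of the world lines, acting by

$$
(s,a+s)\mapsto(s+a-\pi(a),\,a+s). \tag{8}
$$

***Three subsystems.***—Take $L=m=3$. For $(u,v,w)\in[N]^3$, let $a,b\in\{0,1,2,3\}$ be the residues of $v,w$ modulo four. Define

$$
f(u,v,w)=\begin{cases}\zeta_{ab}(u),&a<b,\\-\zeta_{ba}(u),&a>b,\\ \zeta(u,v,w),&a=b,\end{cases} \tag{9}
$$

where all $\zeta$'s are independent and uniform on the unit circle. This gives our second main result.

**Theorem 2.** *For $L=3$ and $\mathcal U_{\rm c}=f\mathcal S$,*

$$
K(3)=3-\frac9{1024}+O(1/N). \tag{10}
$$

*Proof.* Use Lemma 1 with $f_s=f$. By Eq. (8), the three rotations $\pi(a)=a+r$ are time translations. Each contributes one.

A transposition $\pi(a)=r-a$ gives $y(s,i)=x(-r-s-i,\,i)$. After relabeling the conjugate factors, its summand is

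$$
\prod_{s\in\mathbb Z_3}f\big(x(s,0),x(s,1),x(s,2)\big)\,\overline{f\big(x(s,0),x(s-1,1),x(s+1,2)\big)} .
$$

The three factors have distinct first arguments, so they are independent. Let $a_s,b_s$ be the residues of $x(s,1),x(s,2)$. The mean of factor $s$ is

$$
\delta_{a_s,a_{s-1}}\delta_{b_s,b_{s+1}}-\delta_{a_s,b_{s+1}}\delta_{a_{s-1},b_s}=Q_{(a_s,b_{s+1}),\,(a_{s-1},b_s)} .
$$

This includes the cases $a_s=b_s$ and $a_{s-1}=b_{s+1}$, in which both the mean and this expression vanish.

The matrix $Q=\mathbb 1-\sum_{a,b}|aa\rangle\langle bb|$ on $\mathbb C^4\otimes\mathbb C^4$ has fifteen eigenvalues $1$ and one eigenvalue $-3$. The six residues are independent and uniform up to an error $O(1/N)$. In the limit, each of the three transpositions therefore contributes $4^{-6}\operatorname{tr}Q^3=-3/1024$. ∎

Up to normalization, $Q$ is the partial transpose of the antisymmetric Werner state [14]. The negative weight is thus a third moment of a partial transpose, a quantity also used to detect entanglement [15].

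***Cells.***—The deficit in Eq. (10) is small and concerns one time only. We next build blocks that produce a deviation of either sign at any chosen time $m\ge3$, and none at earlier times. A *cell* is a ring together with a distribution of functions $f$. All $\zeta$'s below are independent uniform phases, redrawn for every sample of $f$.

A *cell of type 2* is a single site and has a parameter $p\in[0,1)$. With probability $p$ we set $f(x)=\zeta$. Otherwise we set $f(x)=\zeta\,\zeta_1(x)$.

A *cell of type $m\ge3$* is a ring of $m$ sites and has a real parameter $\theta$. Put $d=2$ for $m=3$, and $d=3$ for $m\ge4$. For $m\ge4$ the cell carries a table $\omega(u,v)$, $u,v\in[N]$, of independent uniform phases. This table is drawn once and shared by all samples of $f$. For $m=3$ put $\omega\equiv1$.

To sample $f$, choose $j\in\mathbb Z_m$ uniformly and call $J=(j+1,\dots,j+d)$ the *window*. A configuration $x\in[N]^m$ shows *pattern A* if its parities in the window are $(0,1,\dots,1)$. It shows *pattern B* if they are $(1,\dots,1,0)$. Set

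$$
f(x)=\zeta\prod_{i\notin J}\zeta_i(x_i)\times
\begin{cases}
\omega(x_{j+2},x_{j+3}),&\text{pattern A},\\
{\rm e}^{{\rm i}\theta/m}\,\omega(x_{j+1},x_{j+2}),&\text{pattern B},\\
\prod_{i\in J}\zeta_i(x_i),&\text{otherwise}.
\end{cases} \tag{11}
$$

Let $f_1,\dots,f_t$ be samples that are independent given $\omega$, and define

$$
w^{(N)}(t)=\big\langle|\operatorname{tr}(f_t\mathcal S\mathcal U_0\cdots f_1\mathcal S\mathcal U_0)|^2\big\rangle .
$$

This is the form factor of a system with noisy driving, of the kind studied in Ref. [16].

**Lemma 2.** *For a cell of type $m$ and fixed $t$, we have $w^{(N)}(t)=w(t)+O(1/N)$ with $(t!)^{-m}\le w(t)\le t^m$. For type 2, $w(t)=1+(t-1)p^t$. For type $m\ge3$, we have $|w(t)-1|\le t^m2^{-t}$ and*

$$
w(t)=1\quad\text{if } m\nmid t,\qquad w(m)=1+\alpha_m\cos\theta,\qquad \alpha_m=\frac{2m}{(2^dm)^m}. \tag{12}
$$

*Proof.* Average Eq. (7) over the samples. Each averaged summand depends on the injective map $x$ only through its parities. These are independent fair bits up to an error $O(1/N)$, which proves convergence. The two general bounds follow from Eq. (6) and $|\mathcal A|\le t^m$.

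The identity permutation contributes one. For type 2, each of the other $t-1$ permutations has $x_s\ne y_s$ at all times and contributes $p^t$.

Now let $m\ge3$ and $\pi\ne{\rm id}$. Let $I_s$ be the set of sites $i$ with $\pi(s,i)\ne(s,i)$. Since $\pi$ commutes with $\Sigma$, we have $I_{s+1}=I_s+1$, and no $I_s$ is empty. The configurations $x_s$ and $y_s$ differ exactly on $I_s$.

Fix the windows $J_s$. The average over the phases vanishes unless the following conditions hold at every time $s$.

1. We have $I_s\subseteq J_s$. Otherwise a factor $\zeta_i$ outside the window is unmatched.
2. Each of $x_s$ and $y_s$ shows pattern A or B. Otherwise, given condition 1, a factor $\zeta_i$ inside the window is unmatched.
3. For $m\ge4$, the two adjacent window points that carry the odd entries of $y_s$ are mapped by $\pi$ to a common time. Indeed, their factor $\overline\omega$ must be matched by a factor $\omega$ from some $x_{s'}$, and $x$ is injective.

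In the limit, $x_s$ shows a pattern with probability $2^{1-d}\le1/2$, independently for different $s$. Condition 2 thus gives $|w(t)-1|\le t^m2^{-t}$.

*The case $m\nmid t$.* Here $I_s$ is invariant under the nontrivial rotation by $t$. A nonempty subset of a window has such a symmetry only if $m=4$ and the subset consists of the two ends of the window. In that case exactly one of the two points in condition 3 is moved, so that condition fails. Hence $w(t)=1$.

*The case $t=m\ge4$.* By condition 1, $\pi$ moves two or three world lines. By Eq. (8), condition 3 requires two adjacent lines in the window to have the same displacement $\pi(a)-a$. For a transposition these could only be the two exchanged lines. Their displacements would then be $1$ and $-1$, which differ modulo $m$.

So $\pi$ is a 3-cycle on three consecutive lines. There are $m$ such triples. The triple determines the window at every time, which costs a probability $m^{-m}$. Label the lines $1,2,3$, and write $x^a(i)$ for the entry of line $a$ at site $i$. Then $y^a=x^{\pi(a)}$.

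For the cycle $1\to2\to3\to1$ the displacements are $1,1,-2$, and $-2\not\equiv1\pmod m$. Condition 3 forces $y$ to show pattern B at all times. Equivalently, $x^1$ is even everywhere and $x^2,x^3$ are odd everywhere. Thus $x$ shows pattern A at all times, an event of limiting probability $2^{-3m}$.

On this event both paths carry the factor $\prod_i\omega(x^2(i),x^3(i+1))$. It cancels and leaves ${\rm e}^{-{\rm i}\theta}$. The inverse cycle interchanges the roles of $x$ and $y$ and leaves ${\rm e}^{{\rm i}\theta}$. The total is $m\cdot m^{-m}2^{-3m}\cdot2\cos\theta=\alpha_m\cos\theta$.

*The case $t=m=3$.* By condition 1, $\pi$ is one of the three transpositions. It determines the windows, which costs $3^{-3}$. Let $\epsilon_1(i),\epsilon_2(i)$ be the parities of the two exchanged lines of $x$ at site $i$, in window order. Condition 2 for $x$ and for $y$ reads

$$
\epsilon_2(i+1)=1-\epsilon_1(i),\qquad \epsilon_1(i+1)=1-\epsilon_2(i).
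$$

Hence $\epsilon_1(i+2)=\epsilon_1(i)$, so $\epsilon_1$ is constant on $\mathbb Z_3$. There are two solutions, each of probability $2^{-6}$, with weights ${\rm e}^{\pm{\rm i}\theta}$. The total is $\cos\theta/288=\alpha_3\cos\theta$. ∎

***Chains.***—We now convert the noisy driving into a time-independent local interaction. We take the random phase circuit of Ref. [2] and replace the phase on each bond by a random gate acting on a cell.

Arrange $r\ge1$ cells along an open chain. Place one *control site* between neighboring cells and one at each end. Every site carries its own CUE$(N)$ matrix.

For cell $j$ and each pair $(u,v)\in[N]^2$ of states of its two control sites, draw a sample $f_j^{uv}$. The samples of one cell are independent given its table $\omega$, and different cells are independent. Put

$$
\mathcal U_{\rm c}=\prod_{j=1}^rG_j,\qquad G_j=\sum_{u,v}|u\rangle\langle u|\otimes f_j^{uv}\mathcal S\otimes|v\rangle\langle v| . \tag{13}
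$$

The gates commute, because they overlap only on control sites, where they are diagonal. Let $w_j(t)$ be the limit in Lemma 2 for cell $j$.

**Lemma 3.** *Fix $t$ and a finite list of cell types and parameters. There is an $N_0$ such that, for $N\ge N_0$, every chain of cells from this list satisfies*

$$
K(t)=t\,{\rm e}^{O(r/N)}\prod_{j=1}^rw_j(t). \tag{14}
$$

*Neither $N_0$ nor the error constant depends on $r$.*

*Proof.* Number the control sites $0,\dots,r$. For a closed path $\mathbf u\in[N]^t$ of control site $j$, let $a_j(\mathbf u)=\prod_sU_{u_{s+1}u_s}$, where $U$ is the CUE matrix of that site. With $\mathcal U_0$ restricted to cell $j$, let

$$
b_j(\mathbf u,\mathbf v)=\operatorname{tr}\big(f_j^{u_tv_t}\mathcal S\mathcal U_0\cdots f_j^{u_1v_1}\mathcal S\mathcal U_0\big).
$$

The random functions $a_0,b_1,a_1,\dots,b_r,a_r$ are independent. Define $\Phi_0=1$ and

$$
\Phi_j(\mathbf v)=\sum_{\mathbf u}\Phi_{j-1}(\mathbf u)\,a_{j-1}(\mathbf u)\,b_j(\mathbf u,\mathbf v).
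$$

Then $\operatorname{tr}\mathcal U^t=\sum_{\mathbf v}\Phi_r(\mathbf v)a_r(\mathbf v)$.

By induction, $\Phi_j$ is invariant under cyclic shifts of its argument. Its distribution is also invariant under relabeling the values in $[N]$. Therefore $\langle|\Phi_j(\mathbf v)|^2\rangle$ has a common value $g_j$ for all $\mathbf v$ with distinct entries. Let $h_j$ be its maximum over all $\mathbf v$. Independence gives

$$
\langle|\Phi_j(\mathbf v)|^2\rangle=\sum_{\mathbf u,\mathbf u'}
\big\langle\Phi_{j-1}(\mathbf u)\overline{\Phi_{j-1}(\mathbf u')}\big\rangle
\big\langle a_{j-1}(\mathbf u)\overline{a_{j-1}(\mathbf u')}\big\rangle
\big\langle b_j(\mathbf u,\mathbf v)\overline{b_j(\mathbf u',\mathbf v)}\big\rangle .
$$

Call $(\mathbf u,\mathbf u')$ *regular* if $\mathbf u$ has distinct entries and $\mathbf u'$ is a cyclic shift of $\mathbf u$. The three factors behave as follows.

- The first equals $g_{j-1}$ on regular pairs. Its modulus never exceeds $h_{j-1}$.
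- The second equals $\operatorname{Wg}({\rm id})$ on regular pairs, and so sums to $1+O(1/N)$ for each shift. Its total absolute value on the other pairs is $O(1/N)$, as in the proof of Lemma 1.
- The third is bounded by a constant, by Lemma 1 and the Cauchy–Schwarz inequality. Suppose the pair is regular and $\mathbf v$ has distinct entries. If $\mathbf u'=\mathbf u$, the factor equals $w_j^{(N)}(t)$. Otherwise it vanishes, because the overall phase $\zeta$ of $f_j^{u_1v_1}$ is unmatched.

It follows that

$$
g_j=[w_j(t)+O(1/N)]\,g_{j-1}+O(h_{j-1}/N),\qquad h_j\le B\,(g_{j-1}+h_{j-1}/N), \tag{15}
$$

where $B$ and the error constants depend only on $t$ and the list.

Let $c>0$ be the smallest $w(t)$ in the list, and put $B'=\max\{1,4B/c\}$. We claim that $h_j\le B'g_j$ for all $j$. This holds for $j=0$. Suppose it holds for $j-1$. For $N$ above a threshold independent of $j$, Eq. (15) then gives $g_j\ge cg_{j-1}/2$ and $h_j\le2Bg_{j-1}\le B'g_j$.

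Consequently $g_j=w_j(t)[1+O(1/N)]g_{j-1}$. Averaging over the last control site gives $K(t)=[t+O(1/N)]g_r+O(h_r/N)$, and Eq. (14) follows. ∎

***Prescribed spectral form factors.***—The cell factors multiply, and a cell of type $m$ has no effect before time $m$. We can therefore fix the SFF one time after another. This gives our third main result.

**Theorem 3.** *Let $T\ge2$, $\lambda_2\ge0$ and $\lambda_3,\dots,\lambda_T\in\mathbb R$, and put $\Lambda=\max_t|\lambda_t|$. There is a length $\ell\le(1+\Lambda)T^{CT}$, with $C$ an absolute constant, for which the following holds. For all $n\ge1$ and $N\ge N_0$, there is an interaction on a chain of $L=n\ell+1$ subsystems such that*

$$
K(t)=t\,\exp\big\{n\,[\lambda_t+O(1/N)]\big\},\qquad 2\le t\le T. \tag{16}
$$

*The interaction is a product of commuting gates, each acting on at most $T+2$ consecutive sites. The threshold $N_0$ and the error constant depend on $T$ and the $\lambda_t$, but not on $n$. For fixed $n$, the same chain satisfies*

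$$
\lim_{t\to\infty}\lim_{N\to\infty}[K(t)-t]=0 .
$$

*Proof.* For $m=2,\dots,T$ in turn, we choose a number $n_m$ of identical cells of type $m$. In this proof $w_m$ denotes their common factor. Put $\alpha_2=1$ and

$$
\mu_m=\lambda_m-\sum_{2\le k<m}n_k\ln w_k(m),\qquad n_m=\left\lfloor\frac{|\mu_m|}{\ln(1+\alpha_m)}\right\rfloor+1 .
$$

The logarithms are finite by Lemma 2.

Choose the cell parameter so that $\ln w_m(m)=\mu_m/n_m$. For $m=2$ this is possible because $w_2(2)=1+p^2$ and $0\le\mu_2/n_2<\ln2$. For $m\ge3$, Eq. (12) lets $\ln w_m(m)$ take every value of modulus at most $\ln(1+\alpha_m)$.

Cells of type larger than $t$ have factor one at time $t$. Hence $\sum_mn_m\ln w_m(t)=\lambda_t$ for $2\le t\le T$. Repeat this list of cells $n$ times and apply Lemma 3 to obtain Eq. (16). Each $w_m(t)$ tends to one exponentially fast as $t\to\infty$, which gives the last assertion.

It remains to bound $\ell$. For $m\ge3$, only $k=2$ and proper divisors $k$ of $m$ contribute to $\mu_m$. All of these satisfy $k\le2m/3$, and $|\ln w_k(m)|\le m^3$ by Lemma 2. Thus

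$$
n_m\le1+(8m)^m\Big(\Lambda+m^4\max_{2\le k\le2m/3}n_k\Big),\qquad n_2\le2(1+\Lambda).
$$

Induction gives $n_m\le(1+\Lambda)m^{C'm}$ for a sufficiently large absolute constant $C'$. Finally, $\ell\le\sum_m(m+1)n_m$. ∎

Taking $n=1$ and $\lambda_t=\ln(k_t/t)$, and using Theorem 1(a) and (c) for necessity, we obtain a complete classification.

**Corollary 1.** *Let $T\ge2$. A real sequence $(k_1,\dots,k_T)$ is the $N\to\infty$ limit of $(K(1),\dots,K(T))$, for some fixed $L$ and some sequence of interactions, if and only if*

$$
k_1=1,\qquad k_2\ge2,\qquad k_3,\dots,k_T>0. \tag{17}
$$

Since Eq. (16) is uniform in $n$, it also applies to the thermodynamic limit at finite $N$. The choice $\lambda_2=0$ and $\lambda_3=\dots=\lambda_T=-1$ gives the following.

**Corollary 2.** *For every $T\ge3$ and every fixed $N\ge N_0(T)$, the corresponding chains of length $L=n\ell+1$ satisfy*

$$
(t!)^{-L}\le K(t)\le t\,{\rm e}^{-(L-1)/(2\ell)},\qquad 3\le t\le T,\quad n\ge1. \tag{18}
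$$

The lower bound holds for every interaction, so exponential decay in $L$ is the fastest possible. The two rates in Eq. (18) are far apart, and we do not determine the optimal one.

The simplest example uses only cells of type 3 with $\theta=\pi$. It has five-site gates and length $L=4n+1$, and

$$
K(3)=3\left[\frac{287}{288}+O(1/N)\right]^n .
$$

In the random phase circuit at finite coupling, by comparison, the large-$N$ SFF at this time grows exponentially with $L$ [2].

***Summary and Outlook.***—At fixed times and large subsystem dimension, the formula of Fritzsch and Kieler is optimal for two subsystems. No interaction with the same $|\chi|$ brings the SFF closer to the ramp, and none crosses it. This fails for three subsystems. With sufficiently many subsystems, Haar randomness on every site enforces only the conditions (17) on a finite window $t\le T$. This remains so if the gates have range at most $T+2$ and the large-$N$ SFF is required to return to the ramp at late times. An extension of Eq. (1) to local interactions therefore needs further assumptions on the gates.

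Three questions remain open. First, our examples move the contents of sites, and we do not know whether a purely diagonal interaction can give $\lim_{N\to\infty}K(t)<t$ for some fixed $L\ge3$. Second, for bounded $\lambda_t$ our size bound guarantees control of a window $T$ of order $\ln L/\ln\ln L$, and longer windows may be possible. Third, apart from Theorem 1(a), our results say nothing about times comparable to the subsystem Heisenberg time $N$.
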